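\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\mF}{\mathcal{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\Var}{\mathrm{Var}}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}

\begin{document}

\title{A Sharp Threshold for the Failure Probability of Random Linear
Network Coding on Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a fixed field, random linear network coding on a large network may
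fail at rates far below the minimum cut capacity. We study the rates at
which it succeeds, for every single source acyclic network and every
field size $q$. For independent uniform coefficients, we prove that each
sink node has a threshold $\rho$: the failure probability passes from
near $0$ to near $1$ in a window of width $O(\sqrt{\rho}+1)$ around the
rate $\rho$. The constants depend on neither the network nor the field.
If $Z$ is the probability that the sink is disconnected when the channels
are deleted independently with probability $1/q$, then
$\log_q(1/Z)\le\rho\le 210\ln(1/Z)$. Moreover, $\rho\le\log_q(1/Z^+)$,
where $Z^+$ is computed after adding one channel to each link. The
threshold persists for arbitrary independent local kernels at the
internal nodes, with constants depending only on $q$ and the maximum
in-degree. The main tool is a concentration inequality for the rank of a
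product of independent random matrices with independent rows, which is
uniform in the number of factors.
\end{abstract}

\section{Introduction}

Ahlswede \emph{et al.} \cite{ACLY} proved that coding inside a network
lets a source multicast at the minimum cut capacity. Li \emph{et al.}
\cite{LYC} and Koetter and M\'edard \cite{KM} showed that linear codes
achieve this rate, and Ho \emph{et al.} \cite{Ho} showed that the
coefficients may be drawn at random if the field is large enough.

The probability that such a random code fails has been bounded by Ho
\emph{et al.} \cite{Ho}, by Balli, Yan and Zhang \cite{BYZ}, by Guang and
Fu \cite{GF10,GF13}, and by Li, Guang and Fu \cite{LGF}. Our starting
point is \cite{GF10}. Consider a field of size $q$, a sink node $t$ with
minimum cut capacity $C_t$, and a rate $w\le C_t$. It is shown there that
\begin{equation}\label{eq_GF}
q^{-(C_t-w+1)}\le P_{e_t}\le
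1-\Big[\prod_{i=1}^{w}(1-q^{-i})\Big]^{r+1},
\end{equation}
where $r$ counts the internal nodes on $w$ channel-disjoint paths to $t$.
Plait networks attain the upper bound. However, if $q$ is fixed and the
network grows, the two sides of (\ref{eq_GF}) can tend to $0$ and $1$.
Coding theorems such as that of Lun \emph{et al.} \cite{Lun} fix the
network and let the block length grow, so they do not cover this case
either. The projection method of Haeupler \cite{Hae} does apply. It gives
a union bound, and hence a sufficient condition for decoding.

Two questions remain. Does a given network have a well defined rate at
which random coding over a given field stops working? If so, which
property of the topology determines it? In this paper we answer the first
question for all single source acyclic networks, and the second up to a
factor $O(\ln q)$. Let $\rho_t$ be the expected rank of the transfer
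matrix from the outgoing channels of the source to the incoming channels
of $t$. For independent uniform coefficients we prove the following.

\begin{enumerate}
\item \emph{Threshold and strong converse} (Theorem \ref{thm_threshold}).
We have
\[
P_{e_t}\le e^{-(\rho_t-w)^2/(800\rho_t)}\quad(w\le\rho_t),\qquad
1-P_{e_t}\le e^{-(\sqrt w-\sqrt{\rho_t})^2/200}\quad(w\ge\rho_t).
\]
Thus the transition is sharp whenever $\rho_t$ is large, whatever the size
and depth of the network.
\item \emph{Location} (Theorem \ref{thm_location}). Let $Z_t$ be the
probability that $t$ is cut off from the source when the channels are
deleted independently with probability $1/q$. Let $Z_t^+$ be the same
probability after one channel is added to every group of parallel
channels. Then
\[
\log_q(1/Z_t)\le\rho_t\le\min\{210\ln(1/Z_t),\ \log_q(1/Z_t^+)\}.
\]
\item \emph{Block length} (Corollary \ref{cor_block}). For $q\ge3$ and
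$\varepsilon\le1/2$, the union bound gives, to within one, the least
number of network uses with which the random code delivers $w$ symbols
with failure probability at most $\varepsilon$.
\end{enumerate}

The first result holds with the same constants when the coefficients at
the internal nodes are independent with arbitrary distributions. It also
holds for arbitrary independent local kernels at these nodes, with
constants depending on $q$ and the maximum in-degree.

The transfer matrix is a long product of random matrices, and the main
step is to show that its rank is concentrated (Theorem
\ref{thm_product}). For one matrix with independent rows, this follows
from the theory of self-bounding functions \cite{BLM}. That theory does
not apply to products, because arbitrarily many rows can be pivotal even
when the rank is one. The bounded differences inequality gives only a
window of the order of the square root of the number of channels. Nguyen
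and Van Peski \cite{NVP} found the limiting rank fluctuations for products
of square matrices with i.i.d.\ entries, under a growth condition on the
number of factors. Our inequality is less precise in that case, but it
allows any shapes, any zero patterns and any number of factors.

\section{Random Linear Network Codes and Preliminaries}

We follow the notation of \cite{GF10}. A network is a finite acyclic
directed multigraph $G=(V,E)$ with one source node $s$, a set $T$ of sink
nodes and a set $J$ of internal nodes. Each channel carries one symbol of
a finite field $\mF$ with $q$ elements. The channels entering and leaving
a node $v$ form the sets $In(v)$ and $Out(v)$. No channel enters $s$ or
leaves a sink, and we assume that every sink is reachable from $s$.

At rate $w\ge1$, the set $In(s)$ consists of $w$ imaginary channels, whose
global kernels are the standard basis of $\mF^w$. Each node $v\notin T$
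has a local kernel $K_v=(k_{d,e})_{d\in In(v),\,e\in Out(v)}$, and the
global kernel of $e\in Out(v)$ is the column vector
$f_e=\sum_{d\in In(v)}k_{d,e}f_d$. The decoding matrix at $t\in T$ is
$F_t=(f_e:e\in In(t))$, and the failure probability at $t$ is
\[
P_{e_t}=P_{e_t}(w)=\Pr(\Rank(F_t)<w).
\]

\begin{defn}
A \emph{random code} is a family of independent random local kernels in
which $K_s$ is uniformly distributed. It has \emph{order} $b\ge1$ if the
rows of each $K_v$, $v\in J$, can be split into mutually independent
blocks of at most $b$ rows. We also say that it has order $b$ if the same
holds for the columns of each $K_v$, $v\in J$. The \emph{uniform code} is
the one in which all $k_{d,e}$ are independent and uniform on $\mF$.
\end{defn}

The uniform code has order $1$, as do codes with independent sparse or
nonzero coefficients. Independent channel erasures do not change the
order, since an erasure is an extra node with a random $1\times1$ kernel.
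If all internal nodes have in-degree at most $b$, then every random code
has order $b$. This includes random full rank kernels and independent
node failures.

For $v\in J$, let $\widehat K_v$ be the $E\times E$ matrix obtained by
padding $K_v$ with zeros. List $J$ in a topological order
$v_1,\dots,v_r$. The recursion for the global kernels says that
\begin{equation}\label{eq_product}
F_t=K_sH_t,\qquad
H_t=\Pi_s(I+\widehat K_{v_1})\cdots(I+\widehat K_{v_r})\Pi_t ,
\end{equation}
where the fixed matrices $\Pi_s$ and $\Pi_t$ select the rows $Out(s)$ and
the columns $In(t)$.

\begin{defn}
Put $R_t=\Rank(H_t)$. The \emph{threshold} of a random code at the sink
node $t$ is $\rho_t=\E R_t$. It does not depend on $w$.
\end{defn}

Given $H_t$, a fixed nonzero row vector $x$ satisfies $xF_t=0$ with
probability $q^{-R_t}$. A union bound over the one-dimensional subspaces
of $\mF^w$ therefore gives
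\begin{equation}\label{eq_basic}
\Pr(R_t<w)\le P_{e_t}(w)\le
\E\min\Big\{1,\frac{q^w-1}{q-1}\,q^{-R_t}\Big\},
\qquad P_{e_t}(1)=\E q^{-R_t}.
\end{equation}

We write $\langle\cdot\rangle$ for linear span and $[n]=\{1,\dots,n\}$.
Throughout,
\begin{equation}\label{eq_kappa}
N=\frac{q^b-1}{q-1},\qquad \kappa=40b^2(5+\ln N).
\end{equation}
For $b=1$ we have $N=1$ and $\kappa=200$ over every field.

\section{The Threshold of the Failure Probability at a Sink Node}

We will reveal the local kernels in topological order. A change in the
coefficients applied to a channel $d$ does not change the received space
modulo $f_d$. So it affects the rank only through the event that $f_d$
lies in the received space. The following lemma shows that these events
cannot be strongly correlated with the steps of a martingale, unless the
received space has large dimension.

\begin{lemma}\label{lem_chain}
Let $\mA_0\subseteq\dots\subseteq\mA_n$ be a filtration of a finite
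probability space. For $i\in[n]$, let $D_i$ be an $\mA_i$-measurable real
random variable with $\E[D_i\,|\,\mA_{i-1}]=0$, and let $\mU_i$ be an
$\mA_{i-1}$-measurable subspace of $\mF^h$ of dimension at most $b$. Let
$\mL$ be any random subspace of $\mF^h$. Put
$Y_i=\varphi(\dim(\mL\cap\mU_i))$, where
$\varphi:\{0,\dots,b\}\to[0,1]$ and $\varphi(0)=0$. Then
\[
\Big(\E\sum_{i=1}^nD_iY_i\Big)^2\le
64(5+\ln N)\cdot\E\dim\mL\cdot\E\sum_{i=1}^nD_i^2 .
\]
\end{lemma}

\begin{proof}
Put $\mu=\E\dim\mL$ and $Q=\E\sum_iD_i^2$. We prove that
\begin{equation}\label{eq_linear}
\E\sum_iD_iY_i\le(20+4\ln N)\mu+4Q .
\end{equation}
The lemma follows by applying (\ref{eq_linear}) to $cD_i$ for all real $c$
and taking the discriminant.

\emph{Step 1: approximations of $\mL$.} Let
$\sigma_i^2=\E[D_i^2\,|\,\mA_{i-1}]$ and $\tau_i=\max\{|D_i|,\sigma_i\}$,
so that $\E\sum_i\tau_i^2\le2Q$. Take $u_1,\dots,u_n$ uniform on $[0,1]$,
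independent of each other and of everything else. Define nested sets of
sampled times by
\[
S_0=\emptyset,\qquad S_j=\{i:u_i\le4^j\tau_i^2\}\quad(j\ge1).
\]
Then $\E|S_j|\le2\cdot4^jQ$.

Choose $\mA_{i-1}$-measurable vectors $g_{i,1},\dots,g_{i,N}\in\mU_i$ such
that every one-dimensional subspace of $\mU_i$ is spanned by one of them.
For $I\subseteq[n]\times[N]$ define
\[
\mL_{j,i}(I)=\langle g_{l,\nu}:(l,\nu)\in I,\ l\in S_j,\ l<i\rangle,
\qquad
Y_{j,i}(I)=\varphi\big(\dim(\mL_{j,i}(I)\cap\mU_i)\big).
\]
Let $I_\mL=\{(l,\nu):g_{l,\nu}\in\mL\}$, and omit the argument $I$ when it
equals $I_\mL$. The spaces $\mL_{j,i}$ lie in $\mL$ and increase with $j$.
Hence the sets
\[
M_j=\{i:\mL\cap\mU_i\not\subseteq\mL_{j,i}\}
\]
decrease with $j$. Also $Y_{0,i}=0$, and $Y_{j,i}=Y_i$ for $i\notin M_j$.

Scan the pairs $(l,\nu)\in I_\mL$ with $l\in S_j$ in lexicographic order.
Keep a pair if its vector is outside the span of the vectors already kept,
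and call the resulting set $I_j$. Every $i\in M_j\cap S_j$ contributes at
least one pair, so
\begin{equation}\label{eq_few}
|M_j\cap S_j|\le|I_j|\le\dim\mL .
\end{equation}
The event $\{i\in M_j\}$ does not involve $u_i$. Taking expectations in
(\ref{eq_few}), we get
\begin{equation}\label{eq_missed}
\E\sum_{i\in M_j}\min\{1,4^j\tau_i^2\}\le\mu\qquad(j\ge1).
\end{equation}

\emph{Step 2: decomposition.} Put $\chi_{j,i}=\one\{\tau_i\le2^{-j}\}$ and
$\Delta_{j,i}(I)=Y_{j+1,i}(I)-Y_{j,i}(I)\in[-1,1]$. Since the original
space is finite, $D_i\chi_{j,i}$ vanishes identically for large $j$.
Telescoping $D_i(Y_i-Y_{j,i})\chi_{j,i}$ over $j$ gives
\begin{align}
\sum_iD_iY_i={}&\sum_iD_iY_i(1-\chi_{0,i})
+\sum_{j\ge0}\sum_iD_i(Y_i-Y_{j+1,i})(\chi_{j,i}-\chi_{j+1,i})\nonumber\\
&+\sum_{j\ge0}\sum_iD_i\Delta_{j,i}\chi_{j,i}.\label{eq_decomp}
\end{align}
A nonzero term of the first sum has $\tau_i>1$ and is at most $\tau_i^2$.
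So this sum has mean at most $2Q$. A nonzero term of the second sum has
$i\in M_{j+1}$ and $2^{-j-1}<\tau_i\le2^{-j}$, which forces
$i\in S_{j+1}$. By (\ref{eq_few}), the second sum has mean at most
$\sum_{j\ge0}2^{-j}\mu=2\mu$.

\emph{Step 3: the third sum.} Fix $j\ge0$. For $I\subseteq[n]\times[N]$
let
\[
W(I)=\prod_{i=1}^n\exp\Big(2^jD_i\chi_{j,i}\Delta_{j,i}(I)
-|\Delta_{j,i}(I)|\min\{1,4^j\sigma_i^2\}\Big).
\]
We claim that $\E W(I)\le1$ for each deterministic $I$. Condition on
$u_1,\dots,u_n$. Then $\Delta_{j,i}(I)$ is $\mA_{i-1}$-measurable, and it
suffices to show that the $i$th factor has conditional mean at most $1$
given $\mA_{i-1}$. If $\sigma_i>2^{-j}$, then $\chi_{j,i}=0$ and the factor
is at most $1$. Otherwise $\chi_{j,i}=\one\{|2^jD_i|\le1\}$. For real $x$
and $|\Delta|\le1$ we have
\[
\exp(\Delta x\one\{|x|\le1\})\le1+\Delta x+|\Delta|x^2 .
\]
With $x=2^jD_i$ and $y=|\Delta_{j,i}(I)|4^j\sigma_i^2$, the conditional
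mean is thus at most $(1+y)e^{-y}\le1$. This proves the claim.

Let $a=4^{-j-2}/N$, and let $\overline W$ be the average of $W(I)$ with the
weights $a^{|I|}(1+a)^{-nN}$. Then $\E\overline W\le1$. Since $W(I)$
depends on $I$ only through $I\cap(S_{j+1}\times[N])$,
\[
\overline W=\sum_{I\subseteq S_{j+1}\times[N]}
a^{|I|}(1+a)^{-N|S_{j+1}|}\,W(I).
\]
The set $I^*=I_j\cup I_{j+1}$ occurs in this sum and has at most
$2\dim\mL$ elements. By construction, $\mL_{j,i}(I^*)=\mL_{j,i}$ and
$\mL_{j+1,i}(I^*)=\mL_{j+1,i}$ for all $i$. Hence $W(I^*)=W(I_\mL)$, and
\[
\ln W(I_\mL)\le\ln\overline W+2\dim\mL\cdot\ln(1/a)+aN|S_{j+1}| .
\]
Jensen's inequality gives $\E\ln\overline W\le0$, so
\[
\E\ln W(I_\mL)\le2\mu\big((j+2)\ln4+\ln N\big)+Q/2 .
\]
Next let $c_j=\E\sum_i|\Delta_{j,i}|\min\{1,4^j\sigma_i^2\}$. Clearly
$c_0\le Q$. For $j\ge1$ we have $c_j\le\mu$ by (\ref{eq_missed}), because
$\Delta_{j,i}=0$ for $i\notin M_j$. By the definition of $W$,
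\[
\E\sum_iD_i\Delta_{j,i}\chi_{j,i}\le
2^{-j}\Big[2\mu\big((j+2)\ln4+\ln N\big)+Q/2+c_j\Big].
\]
Summing over $j\ge0$, the third sum in (\ref{eq_decomp}) has mean at most
$(12\ln4+4\ln N+1)\mu+2Q$. Adding the three estimates and using
$12\ln4+3<20$, we obtain (\ref{eq_linear}).
\end{proof}

\begin{rem}
The idea of chaining along predictors that are updated only at randomly
sampled times is due to Alon \emph{et al.} \cite{Alon}, who build on
\cite{BPS}. They use it to bound sums of random signs over classes of
finite Littlestone dimension. Truncation at every scale goes back to
Ossiander \cite{Oss}. Lemma \ref{lem_chain} adapts these ideas to
arbitrary martingale differences and a subspace of random dimension.
\end{rem}

We now apply the lemma to products of random matrices.

\begin{thm}\label{thm_product}
Let $A_1,\dots,A_\ell$ be independent random matrices over $\mF$ of fixed
compatible sizes. Suppose that the rows of each matrix can be split into
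mutually independent blocks of at most $b$ rows. Let
$R=\Rank(A_1\cdots A_\ell)$ and $\rho=\E R$. Then
\begin{equation}\label{eq_mgf}
\ln\E e^{\beta R}\le\frac{\beta\rho}{1-\kappa\beta}
\qquad\text{for }-\frac1{10b}\le\beta<\frac1\kappa ,
\end{equation}
and $\Var(R)\le2\kappa\rho$. The same holds with columns in place of rows.
\end{thm}

\begin{proof}
The statement for columns follows by transposition. List the blocks of rows
as $\xi_1,\dots,\xi_n$, first those of $A_1$, then those of $A_2$, and so
on. Let $\mA_i$ be generated by $\xi_1,\dots,\xi_i$, and let $\mL$ be the
column space of $A_1\cdots A_\ell$.

Suppose that $\xi_i$ belongs to $A_l$. Let $\mU_i$ be the span of the
columns of $A_1\cdots A_{l-1}$ whose indices are the row indices of
$\xi_i$, an empty product being the identity. Then $\mU_i$ is
$\mA_{i-1}$-measurable and $\dim\mU_i\le b$. Changing $\xi_i$ adds a vector
of $\mU_i$ to each column of $A_1\cdots A_\ell$. Therefore
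\begin{equation}\label{eq_split}
R=R_i+y_i,\qquad R_i=\dim\big((\mL+\mU_i)/\mU_i\big),\qquad
y_i=\dim(\mL\cap\mU_i)\in[0,b],
\end{equation}
where $R_i$ is a function of the blocks other than $\xi_i$.

Fix $\beta\ne0$ with $\gamma=b|\beta|\le1/10$, and let
$\psi(\beta)=\ln\E e^{\beta R}$. Write $\E_\beta$ for expectation under the
measure with density $e^{\beta R-\psi(\beta)}$, so that
$\E_\beta R=\psi'(\beta)$. Put
\[
\zeta_i=\E[e^{\beta R}\,|\,\mA_i],\qquad
D_i=1-\frac{\zeta_{i-1}}{\zeta_i},\qquad
\sigma_i^2=\E_\beta[D_i^2\,|\,\mA_{i-1}],\qquad
Q=\E_\beta\sum_iD_i^2 .
\]
Every $\mA_i$-measurable $X$ satisfies
$\E[X\,|\,\mA_{i-1}]=\E_\beta[X(1-D_i)\,|\,\mA_{i-1}]$. Taking $X=1$ and
then $X=D_i$, we get
\[
\E_\beta[D_i\,|\,\mA_{i-1}]=0,\qquad\E[D_i\,|\,\mA_{i-1}]=-\sigma_i^2 .
\]
Under the original measure, $D_i$ and $R_i$ are conditionally independent
given $\mA_{i-1}$. By (\ref{eq_split}),
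\begin{equation}\label{eq_key}
\E_\beta[D_ie^{-\beta y_i}\,|\,\mA_{i-1}]
=\frac{\E[D_ie^{\beta R_i}\,|\,\mA_{i-1}]}{\zeta_{i-1}}
=-\sigma_i^2\,\E_\beta[e^{-\beta y_i}\,|\,\mA_{i-1}] .
\end{equation}
Let $\varphi(y)=(1-e^{-\beta y})/(1-e^{-\beta b})$ and
$Y_i=\varphi(y_i)\in[0,1]$. Then (\ref{eq_key}) yields
\[
\sigma_i^2\min\{1,e^{-\beta b}\}\le
(1-e^{-\beta b})\,\E_\beta[D_iY_i\,|\,\mA_{i-1}] .
\]
Summing over $i$ and taking expectations gives
$Q\le(e^\gamma-1)\,|\E_\beta\sum_iD_iY_i|$. Lemma \ref{lem_chain}, applied
under the tilted measure, now shows that
\begin{equation}\label{eq_Q}
Q\le64(5+\ln N)(e^\gamma-1)^2\psi'(\beta).
\end{equation}

By (\ref{eq_split}), changing one block changes $R$ by at most $b$, so
$1-D_i\ge e^{-\gamma}$. Whenever $1-x\ge e^{-\gamma}$, we have
$-\ln(1-x)-x=\int_0^x\frac{z\,dz}{1-z}\le e^\gamma x^2/2$. Hence
\[
\beta\psi'(\beta)-\psi(\beta)=\E_\beta\ln\frac{\zeta_n}{\zeta_0}
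=\sum_i\E_\beta[-\ln(1-D_i)-D_i]\le\frac{e^\gamma}{2}\,Q
\le\kappa\beta^2\psi'(\beta).
\]
The last step uses (\ref{eq_Q}) and the inequality
$e^\gamma(e^\gamma-1)^2\le\frac54\gamma^2$ for $0\le\gamma\le1/10$.

We finish by Herbst's argument (see \cite{BLM}). The last display says that
$(\psi(\beta)/\beta)'\le\kappa\psi'(\beta)$, and
$\psi(\beta)/\beta\to\rho$ as $\beta\to0$. Integrating between $0$ and
$\beta$ gives, for either sign of $\beta$,
\[
\psi(\beta)-\beta\rho\le\kappa\beta\psi(\beta).
\]
Since $1/\kappa\le1/(10b)$, this proves (\ref{eq_mgf}). Comparing the
terms of order $\beta^2$ gives $\Var(R)\le2\kappa\rho$.
\end{proof}

\begin{thm}\label{thm_threshold}
Let $G$ be a single source acyclic network with a random code of order
$b$, and let $\kappa$ be as in (\ref{eq_kappa}). For every sink node $t$
and every rate $w\ge1$,
\begin{align}
P_{e_t}(w)&\le\exp\Big(-\frac{(\rho_t-w)^2}{4\kappa\rho_t}\Big)
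&&\text{if }w\le\rho_t,\label{eq_below}\\
1-P_{e_t}(w)&\le\exp\Big(-\frac{(\sqrt w-\sqrt{\rho_t})^2}{\kappa}\Big)
&&\text{if }w\ge\rho_t.\label{eq_above}
\end{align}
Furthermore,
\begin{equation}\label{eq_rateone}
\log_q\frac1{P_{e_t}(1)}\le\rho_t\le(\kappa+10b)\ln\frac1{P_{e_t}(1)} .
\end{equation}
\end{thm}

\begin{proof}
Theorem \ref{thm_product} applies to the product $H_t$ in
(\ref{eq_product}). Suppose that $w\le\rho_t$, and put
$\theta=(\rho_t-w)/(2\kappa\rho_t)$. Then $0\le\theta\le1/(10b)<\ln q$, so
$\min\{1,q^{w-R_t}\}\le e^{\theta(w-R_t)}$. By (\ref{eq_basic}) and
(\ref{eq_mgf}),
\[
\ln P_{e_t}(w)\le\theta w-\frac{\theta\rho_t}{1+\kappa\theta}
\le-\theta(\rho_t-w)+\kappa\theta^2\rho_t
=-\frac{(\rho_t-w)^2}{4\kappa\rho_t}.
\]

Suppose next that $w\ge\rho_t$. If $\rho_t=0$, then $P_{e_t}(w)=1$.
Otherwise put $\beta=(1-\sqrt{\rho_t/w})/\kappa$. Markov's inequality gives
\[
1-P_{e_t}(w)\le\Pr(R_t\ge w)
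\le\exp\Big(\frac{\beta\rho_t}{1-\kappa\beta}-\beta w\Big),
\]
which is (\ref{eq_above}).

Finally, Jensen's inequality and (\ref{eq_mgf}) at $\beta=-1/(10b)$ give
\[
q^{-\rho_t}\le\E q^{-R_t}\le\E e^{-R_t/(10b)}\le e^{-\rho_t/(\kappa+10b)} .
\]
Since $\E q^{-R_t}=P_{e_t}(1)$, this is (\ref{eq_rateone}).
\end{proof}

The right side of (\ref{eq_below}) decreases as $\rho_t$ increases. A
union bound over the sinks therefore gives the threshold for multicast.

\begin{corollary}
In the setting of Theorem \ref{thm_threshold}, let
$\rho=\min_{t\in T}\rho_t$ and $0<\varepsilon<1$. The probability that all
sink nodes decode is at least $1-\varepsilon$ if
$w\le\rho-\sqrt{4\kappa\rho\ln(|T|/\varepsilon)}$. It is at most
$\varepsilon$ if $\sqrt w\ge\sqrt\rho+\sqrt{\kappa\ln(1/\varepsilon)}$.
\end{corollary}

\begin{rem}
The width $\sqrt{\rho_t}$ of the window is optimal up to a constant
factor, and some dependence on $b$ is necessary. The next two examples
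show this.
\end{rem}

\begin{eg}\label{eg_paths}
Join $s$ to $t$ by $C$ disjoint paths, each with $l\ge1$ internal nodes,
and use the uniform code. Then $H_t$ is diagonal, and $R_t$ is binomial
with parameters $C$ and $\pi=(1-1/q)^l$. So $\rho_t=\pi C$, which can be an
arbitrarily small fraction of the minimum cut capacity. By
(\ref{eq_basic}), for every $a>0$,
\[
\Pr(R_t<w)\le P_{e_t}(w)\le\Pr(R_t<w+a)+q^{-a}.
\]
Fix $q$, $l$ and a real $x$, take $a=C^{1/4}$, and let $C\to\infty$. By the
central limit theorem, the failure probability at rate
$\lfloor\rho_t+x\sqrt{(1-\pi)\rho_t}\rfloor$ tends to $\Phi(x)$, where
$\Phi$ is the standard normal distribution function.
\end{eg}

\begin{eg}
Let the only internal node have $b$ channels from $s$ and $b$ channels to
$t$. Let its kernel be zero or the identity, each with probability $1/2$.
Then $1/2\le P_{e_t}(w)\le1/2+q^{w-b}$ for $1\le w\le b$. Thus there is no
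sharp threshold as $b\to\infty$.
\end{eg}

\section{The Lower Bound and the Location of the Threshold}

In this section we consider the uniform code and relate $P_{e_t}$ and
$\rho_t$ to the topology. We begin with a lemma on a single matrix.

\begin{lemma}\label{lem_matrix}
Let $\Theta$ be a uniformly distributed $a\times m$ matrix over $\mF$,
where $a,m\ge0$. Then
\[
\frac1{\E q^{\Rank(\Theta)}}\ge q^{-a}+(1-q^{-a})\,q^{-m-1}.
\]
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. Let $\eta=a-\Rank(\Theta)$ and
$\phi_a=\E q^{-\eta}$. Exactly $q^\eta-1$ nonzero row vectors $x$ satisfy
$x\Theta=0$. Hence
\[
1-\phi_a=\E[(q^\eta-1)q^{-\eta}]
=\sum_{x\ne0}q^{-m}\,\E[q^{-\eta}\,|\,x\Theta=0].
\]
After a change of basis, the condition $x\Theta=0$ says that the first row
is zero, and the other rows remain uniform. So each conditional mean equals
$q^{-1}\phi_{a-1}$. Adding a row cannot decrease $\eta$, so
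$\phi_{a-1}\ge\phi_a$. It follows that $1/\phi_a\ge1+(q^a-1)q^{-m-1}$.
Dividing by $q^a$ proves the lemma.
\end{proof}

Let $z_t(p)$ be the probability that no path from $s$ to $t$ survives when
the channels of $G$ are deleted independently with probability $p$. This is
the two-terminal unreliability polynomial of $G$. Put $Z_t=z_t(1/q)$. A
\emph{link} is a pair of nodes $(u,v)$ with at least one channel from $u$
to $v$. Let $G^+$ be obtained from $G$ by adding one channel to each link,
and let $Z_t^+$ be the value of $Z_t$ for $G^+$.

\begin{thm}\label{thm_location}
For the uniform code on a single source acyclic network $G$, every sink
node $t$ and every rate $w\ge1$,
\begin{equation}\label{eq_twosided}
\frac{(q^w-1)Z_t^+}{1+(q^w-1)Z_t^+}\le P_{e_t}(w)\le\frac{q^w-1}{q-1}\,Z_t .
\end{equation}
The threshold satisfies
\begin{equation}\label{eq_location}
\log_q\frac1{Z_t}\le\rho_t\le
\min\Big\{210\ln\frac1{Z_t},\ \log_q\frac1{Z_t^+}\Big\}.
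\end{equation}
\end{thm}

\begin{proof}
At rate one the global kernels are scalars. If all kernels entering a node
are zero, then so are all kernels leaving it. Otherwise the kernels leaving
it are independent and uniform, given the earlier ones. So the set of
channels with $f_e\ne0$ is distributed as the set of surviving channels
reachable from $s$, when channels are deleted with probability $1/q$. Thus
\[
\E q^{-R_t}=P_{e_t}(1)=Z_t .
\]
The upper bound in (\ref{eq_twosided}) now follows from (\ref{eq_basic}).
The two bounds in (\ref{eq_location}) that involve $Z_t$ follow from
(\ref{eq_rateone}) with $b=1$.

For the bounds that involve $Z_t^+$, we prove that
\begin{equation}\label{eq_positive}
\E q^{\Rank(F_t)}\le\frac1{Z_t^++(1-Z_t^+)q^{-w}} .
\end{equation}
Nodes that lie on no path from $s$ to $t$ affect neither side, so we remove
them. List the other nodes in a topological order
$s=v_0,v_1,\dots,v_{r+1}=t$. Independently of the code, delete the channels
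of $G^+$ independently with probability $1/q$. Let $B_i$ be the set of
nodes among $v_i,\dots,v_{r+1}$ from which $t$ is still reachable. In
particular $B_{r+1}=\{t\}$.

For a set $B$ of nodes, let $\mW_i(B)$ be the span of the kernels $f_e$ of
those channels of $G$ that have their head in $B$ and either are imaginary
or have their tail among $v_0,\dots,v_{i-1}$. Define
\[
\Psi_i=\sum_B\Pr(B_i=B)\,q^{-\dim\mW_i(B)} .
\]
This is a function of $K_{v_0},\dots,K_{v_{i-1}}$, and
\[
\Psi_0=Z_t^++(1-Z_t^+)q^{-w},\qquad\Psi_{r+1}=q^{-\Rank(F_t)} .
\]
So (\ref{eq_positive}) follows if $1/\Psi_i$ is a supermartingale.

Fix $0\le i\le r$ and condition on $K_{v_0},\dots,K_{v_{i-1}}$. For a
positive function $X$ of $K_{v_i}$, let $\mathsf H(X)=1/\E[1/X]$ be its
harmonic mean. We must show that $\mathsf H(\Psi_{i+1})\ge\Psi_i$. By the
Cauchy--Schwarz inequality, $\mathsf H(X)=\min\{\E[Xg^2]:\E g=1\}$. Hence
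$\mathsf H$ is concave, and
\begin{equation}\label{eq_concave}
\mathsf H(\Psi_{i+1})\ge
\sum_B\Pr(B_{i+1}=B)\,\mathsf H\big(q^{-\dim\mW_{i+1}(B)}\big).
\end{equation}

Fix a value $B$ of $B_{i+1}$. Put $d=\dim\mW_i(B)$ and
$a=\dim\mW_i(B\cup\{v_i\})-d$. Let $m$ and $m^+$ be the numbers of channels
from $v_i$ to $B$ in $G$ and in $G^+$. The kernels of these $m$ channels of
$G$ are independent and uniform in $\mW_i(\{v_i\})$. Modulo $\mW_i(B)$,
they are therefore independent and uniform in a space of dimension $a$. So
$\dim\mW_{i+1}(B)-d$ is distributed as the rank of a uniform $a\times m$
matrix. We obtain
\begin{equation}\label{eq_step}
\mathsf H\big(q^{-\dim\mW_{i+1}(B)}\big)
\ge q^{-d}\big(q^{-a}+(1-q^{-a})q^{-m^+}\big)
=q^{-m^+}q^{-d}+(1-q^{-m^+})q^{-d-a}.
\end{equation}
Indeed, if $m=0$, then $m^+=0$ and both sides equal $q^{-d}$. If $m\ge1$,
then $m^+\ge m+1$ and Lemma \ref{lem_matrix} applies.

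Given $B_{i+1}=B$, the set $B_i$ equals $B$ with probability $q^{-m^+}$ and
equals $B\cup\{v_i\}$ otherwise. So the right side of (\ref{eq_step}) is
the mean of $q^{-\dim\mW_i(B_i)}$ given $B_{i+1}=B$. Substituting in
(\ref{eq_concave}) gives $\mathsf H(\Psi_{i+1})\ge\Psi_i$, and
(\ref{eq_positive}) is proved.

The left side of (\ref{eq_positive}) is at least $q^w(1-P_{e_t}(w))$. This
gives the lower bound in (\ref{eq_twosided}). As $w\to\infty$, the matrix
$K_s$ has full column rank with probability tending to $1$, and in that
case $\Rank(F_t)=R_t$. So (\ref{eq_positive}) gives
$\E q^{R_t}\le1/Z_t^+$. By Jensen's inequality,
$\rho_t\le\log_q(1/Z_t^+)$.
\end{proof}

\begin{rem}
The upper bound in (\ref{eq_twosided}) is Haeupler's union bound
\cite{Hae} in the present model, and the lower bound in
(\ref{eq_location}) comes from the same first moment. The bounds in the
opposite direction are the contribution of Theorem \ref{thm_location}. They
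show that the union bound loses at most a factor $210\ln q$ in the
threshold, and at most one channel per link. For a fixed network and large
$q$, the bounds of \cite{GF10} can be sharper than (\ref{eq_twosided}).
\end{rem}

Suppose now that the network is used $m$ times and that each node combines
all the symbols it receives. This is the uniform code on the network
$G^{(m)}$ in which every channel is replaced by $m$ parallel copies.

\begin{corollary}\label{cor_block}
Fix a single source acyclic network $G$, a sink node $t$, an integer
$w\ge1$ and $0<\varepsilon<1$. Let $m^*$ be the least $m\ge1$ for which the
uniform code on $G^{(m)}$ has $P_{e_t}(w)\le\varepsilon$, and let
\[
m_0(\varepsilon)=\min\Big\{m\ge1:
\frac{q^w-1}{q-1}\,z_t(q^{-m})\le\varepsilon\Big\}.
\]
Then
\[
m_0\Big(\frac{\varepsilon}{(q-1)(1-\varepsilon)}\Big)-1\le m^*\le
m_0(\varepsilon).
\]
In particular, if $q\ge3$ and $\varepsilon\le1/2$, then $m^*$ equals
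$m_0(\varepsilon)$ or $m_0(\varepsilon)-1$.
\end{corollary}

\begin{proof}
For $G^{(m)}$ we have $Z_t=z_t(q^{-m})$, so (\ref{eq_twosided}) gives
$m^*\le m_0(\varepsilon)$. Since $(G^{(m)})^+$ is a subnetwork of
$G^{(m+1)}$, we also have $Z_t^+\ge z_t(q^{-m-1})$. The lower bound in
(\ref{eq_twosided}) then gives
$(q^w-1)z_t(q^{-m^*-1})\le\varepsilon/(1-\varepsilon)$, which is the other
inequality. The last claim holds because $m_0$ is nonincreasing and
$(q-1)(1-\varepsilon)\ge1$ in that case.
\end{proof}

\begin{rem}
The factor of order $\ln q$ between $\log_q(1/Z_t)$ and $210\ln(1/Z_t)$
cannot be removed. If $G$ consists of $C$ parallel channels, then
$\rho_t=C=\log_q(1/Z_t)$. In Example \ref{eg_paths} we have
$Z_t=(1-(1-1/q)\pi)^C$, so $\rho_t/\ln(1/Z_t)\to q/(q-1)$ as
$l\to\infty$. The bounds that involve $Z_t^+$ are nearly attained by the
plait networks of \cite{GF10}, as we now show.
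\end{rem}

\begin{eg}
Let $G$ be a path with $r$ internal nodes in which every link has $C$
channels. Then
\[
Z_t=1-(1-q^{-C})^{r+1},\qquad Z_t^+=1-(1-q^{-C-1})^{r+1}.
\]
Fix $r$ and $w\le C$, and let $q\to\infty$. Both sides of
(\ref{eq_twosided}) are asymptotic to $(r+1)q^{-(C-w+1)}$, so both bounds
are asymptotically tight.

Now let $q$ be arbitrary and $r+1\le q^C$. Then $Z_t\le(r+1)q^{-C}$ and
$Z_t^+\ge\frac34(r+1)q^{-C-1}$. By (\ref{eq_location}),
\[
C-\log_q(r+1)\le\rho_t\le C-\log_q(r+1)+\tfrac32 .
\]
This agrees with the logarithmic corank of products of square matrices
found in \cite{NVP}.
\end{eg}

\section{Conclusion}

On every single source acyclic network and over every finite field, the
uniform random code has a threshold $\rho_t$ at each sink node. The
transition takes place in a window of width $O(\sqrt{\rho_t}+1)$, however
large the network is. For a fixed field, the threshold is within a constant
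factor of $\ln(1/Z_t)$, so this quantity takes over the role that the
minimum cut has for large fields. The threshold also exists for arbitrary
independent kernels at the internal nodes, when the in-degrees and the
field size are bounded.

We have not optimized the constants. Example \ref{eg_paths} suggests that
the uniform code satisfies $\Var(R_t)\le\rho_t$ and
$\rho_t\le\frac{q}{q-1}\ln(1/Z_t)$, but we have not proved these two
inequalities. We also do not know whether $\kappa$ must depend on $q$ when
$b\ge2$.

\end{document}
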